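\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta^\star}
\newcommand{\ec}{\eta_n^{\mathrm c}}

\title{Gibbs posterior concentration beyond the M-estimation rate: location, spread, and calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gibbs posterior quantifies uncertainty about a risk minimizer through a loss function rather than a model. Martin and Syring showed that, if the risk grows with exponent $\alpha$ and the empirical process fluctuates with exponent $\beta\le\alpha/2$, then the posterior concentrates at the M-estimation rate $\eps_n=n^{-1/(2\alpha-2\beta)}$. We extend their theorem to all $\alpha>\beta$, arbitrary parameter spaces, and data-dependent learning rates. We then strengthen its conclusion: for a fixed learning rate and a non-degenerate loss, the posterior concentrates about its own center at the rate $\eps_n^{\alpha/(2\beta)}$, which is polynomially faster whenever $\alpha>2\beta$. For 0--1 losses in any fixed dimension, we find the exact rate, with no logarithmic factor. At learning rate $\eta$, the posterior concentrates about the empirical risk minimizer at rate $\min\{(n\eta)^{-1/\alpha},(n\eta^2)^{-1}\}$, and no faster about any center. In cube-root problems with a fixed learning rate, its spread is therefore $n^{-1}$ rather than $n^{-1/3}$. We deduce the exact order of the learning rate that calibrates credible regions.
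\end{abstract}

\section{Introduction}
\label{S:intro}

A posterior distribution has two jobs. Its location provides an estimate, and its spread says how far that estimate can be trusted. In a regular, well-specified model, the estimation error and the spread have the same order, so one concentration rate describes both. A Gibbs posterior is built from a loss function, and nothing in its construction forces the two to agree.

The concentration theorem of \citet[][Theorem~2]{ms22} bounds the distance between a posterior draw and the risk minimizer by the convergence rate $\eps_n$ of the corresponding M-estimator. This distance combines the estimation error and the spread, and it reflects only the larger of the two. There is evidence that the spread can be much the smaller. In a classification problem with $\eps_n=n^{-1/3}$, \citet[][Sec.~3.4]{sm17} observed that the posterior is narrow and suggested that the rate is driven mainly by its center. Simulations in \citet[][Fig.~2]{ms22} show that, at a fixed learning rate, the coverage of credible intervals falls as the sample grows.

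The aim of this paper is to prove concentration theorems that separate the two quantities. Theorem~\ref{thm:general} works under the loss conditions of \citet{ms22}. Its first part recovers their rate under weaker assumptions. Its second part bounds the distance between two posterior draws, and this bound is polynomially smaller than the one their theorem gives whenever $\alpha>2\beta$ and the learning rate is fixed. An example shows that the bound cannot be improved under these conditions.

More is true for 0--1 losses. Theorem~\ref{thm:exact}, the main result, gives the exact order of the spread, and of the distance to the risk minimizer, for every bounded learning rate sequence with $n\eta_n\to\infty$. In the problem just mentioned, with a fixed learning rate, the posterior lies within $O_P(n^{-1})$ of the empirical risk minimizer. The faster rates necessarily involve a data-dependent center, since the same theorem shows that $\eps_n$ cannot be improved at the risk minimizer itself.

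Section~\ref{S:gibbs} gives the setup. Section~\ref{S:theory} reviews earlier work and states the two theorems, and Section~\ref{S:rate} applies them to learning rate selection. Section~\ref{S:discuss} concludes. Proofs are in the appendix.

\section{Gibbs posterior distributions}
\label{S:gibbs}

\subsection{Problem setup}

Let $T_1,\ldots,T_n$ be iid with distribution $P$ on $\TT$. Write $\PP_n$ for the empirical distribution and $\GG_n=n^{1/2}(\PP_n-P)$. A loss $\ell_\theta$, $\theta\in\Theta$, determines the risk $R(\theta)=P\ell_\theta$, assumed finite with minimizer $\ts$, and the empirical risk $R_n(\theta)=\PP_n\ell_\theta$. Put
\[ f_\theta=\ell_\theta-\ell_{\ts}\quad\text{and}\quad m(\theta)=Pf_\theta. \]
For a prior $\Pi$ and a learning rate $\eta>0$, the Gibbs posterior is
\[ \Pi_n^{(\eta)}(d\theta)\propto e^{-\eta nR_n(\theta)}\,\Pi(d\theta). \]

We write $\vartheta,\vartheta'$ for posterior draws that are independent given the data. The symbols $\prob$, $\E$, and $O_P$ refer to the data and the draws jointly. The relation $X_n\asymp_P a_n$ means that both $X_n/a_n$ and $a_n/X_n$ are $O_P(1)$ as $n\to\infty$. On $\RR^q$ we use the maximum norm $\|\cdot\|$. The loss is jointly measurable, and all suprema, infima, and minimizers below are assumed measurable.

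\begin{defn}
The posterior {\em concentrates at rate $w_n$ about} a possibly data-dependent center $c_n$, relative to a distance $d$, if $d(\vartheta,c_n)=O_P(w_n)$. Equivalently, the posterior mass of $\{\theta:d(\theta,c_n)>M_nw_n\}$ vanishes in probability for every $M_n\to\infty$.
\end{defn}

\subsection{Illustration}
\label{SS:mcid}

Our running example is the minimum clinically important difference (MCID), in a version with covariates. Here $T=(X,Y,Z)\in\RR\times\{-1,1\}\times\RR^q$ and
\begin{equation}
\label{eq:mcid}
\ell_\theta(x,y,z)=1\{y\ne\mathrm{sign}(x-\theta^\top z)\}.
\end{equation}
The ordinary MCID has $Z\equiv1$. In general, the empirical risk minimizer is the maximum score estimator. When the class probability crosses $\frac12$ with non-zero slope, this is a cube-root problem in the sense of \citet{kp90}.

\section{Asymptotic theory}
\label{S:theory}

\subsection{Objectives and earlier work}

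For a distance $d$ and exponents $\alpha>\beta>0$, \citet{ms22} assume that
\begin{equation}
\label{eq:ms}
\E\sup_{d(\theta,\ts)<\delta}|\GG_nf_\theta|\lesssim\delta^\beta
\quad\text{and}\quad
\inf_{d(\theta,\ts)>\delta}m(\theta)\gtrsim\delta^\alpha.
\end{equation}
They obtain concentration about $\ts$ at rate $\eps_n=n^{-1/(2\alpha-2\beta)}$ when $\Theta\subseteq\RR^q$, $\alpha\ge2\beta$, and $\eta$ is fixed. We take their hypotheses in the form in which their proof uses them. That is, \eqref{eq:ms} is applied at all radii, and the prior satisfies
\begin{equation}
\label{eq:msprior}
\Pi\{m(\theta)\vee\var_P(f_\theta)\le C\eps_n^\alpha\}\gtrsim\eps_n^q
\quad\text{and}\quad
\Pi\{d(\theta,\ts)<\delta\}\lesssim\delta^q.
\end{equation}
Our results depend on how $\eta$ compares with the {\em critical learning rate}
\[ \ec=(n\eps_n^\alpha)^{-1}=\eps_n^{\alpha-2\beta}. \]

Other general theorems cover unbounded losses \citep{gm20}, sub-exponential losses and data-dependent learning rates \citep{sm23}, singular models \citep{wy26}, and dependent data on arbitrary parameter spaces \citep{mildner26}. They control the excess risk or the distance to the population target, so they cannot detect a spread smaller than the estimation error. Bernstein--von Mises theorems do describe the spread, even with data-dependent learning rates \citep{ray26}, but they need a locally quadratic empirical risk, which \eqref{eq:mcid} lacks.

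The closest statistical result is that of \citet{jpw15}, who study the posterior mean in cube-root problems. They find three limiting regimes, separated at what is here $\eta\asymp n^{-1/3}$, and above this threshold the mean has the limit law of the M-estimator. For $\alpha=2$, then, the threshold is due to them. To our knowledge, the rate at which the posterior collapses above the threshold has not been determined. The closest probabilistic result is the localization theorem of \citet{golosov84} for a one-dimensional random walk potential, which suggests the order $(n\eta^2)^{-1}$ for the scalar MCID. That analysis relies on the path structure of a random walk, which is not available when $q>1$.

\subsection{Concentration rates for general losses}

Let $\Theta$ be an arbitrary measurable space and set $\Theta_\delta=\{\theta:m(\theta)\le\delta^\alpha\}$. The only condition on the loss is that, for some $A\ge1$ and $\alpha>\beta>0$,
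\begin{equation}
\label{eq:L}
\E\sup_{\theta\in\Theta_\delta}|\GG_nf_\theta|\le A\delta^\beta\quad\text{for all $n\ge1$ and $\delta>0$}.
\end{equation}
This follows from \eqref{eq:ms}, which gives $d(\theta,\ts)\lesssim\delta$ on $\Theta_\delta$. The prior enters through the next definition.

\begin{defn}
A pair $(\eta,r)$ is {\em admissible} if $r\ge\eps_n$, $\eta nr^\alpha\ge1/A$, and
\begin{equation}
\label{eq:P}
\Pi(\Theta_{sr})\le\exp(A\eta nr^\alpha s^{\alpha/2})\,\Pi(\Theta_{Ar})\quad\text{for all $s\ge1$}.
\end{equation}
\end{defn}

Under \eqref{eq:ms}--\eqref{eq:msprior}, with $r=\eps_n$ and $A$ large, the ratio of the two prior masses in \eqref{eq:P} is $O(s^q)$. So $(\eta,\eps_n)$ is admissible when $\eta$ is fixed, $\alpha\ge2\beta$, and $A$ is large enough. Condition \eqref{eq:P} also holds under the usual nonparametric assumption $\Pi(\Theta_{Ar})\ge e^{-A\eta nr^\alpha}$. No variance condition is involved.

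The data can distinguish two parameter values only through their losses, so we first measure spread in terms of the loss. For $b>0$, let $\TT_b=\{t:\sup_{\theta\in\Theta_1}|f_\theta(t)|\le b\}$ and
\[ \rho_b^2(\theta,\theta')=\frac12\int_{\TT_b}\int_{\TT_b}\{(\ell_\theta-\ell_{\theta'})(t)-(\ell_\theta-\ell_{\theta'})(t')\}^2\,P(dt)\,P(dt'). \]
If the excess losses are bounded by $b$, then $\rho_b$ is the standard deviation of $\ell_\theta-\ell_{\theta'}$. In general, \eqref{eq:L} with $n=1$ shows that $P(\TT_b)\to1$ as $b\to\infty$.

\begin{thm}
\label{thm:general}
Assume \eqref{eq:L}. There are constants $M_0$ and $C$, depending only on $(A,\alpha,\beta)$, such that the following hold for every $n$.
\begin{itemize}
\item[(a)] For $M\ge M_0$, with probability at least $1-CM^{\beta-\alpha}$,
\[ \Pi_n^{(\eta)}(\Theta\setminus\Theta_{Mr})\le2\exp\{-\eta n(Mr)^\alpha/2\} \]
simultaneously for all admissible pairs $(\eta,r)$.
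\item[(b)] Let $(\eta,r)$ be a non-random admissible pair and put $\tau^2=r^\beta/(\eta n^{1/2})$. For $b>0$ and $1\le x\le r^{-\alpha/2}$,
\[ \prob\{\rho_b(\vartheta,\vartheta')>x\tau\}\le Ce^{2\eta b}\,x^{-2(1-\beta/\alpha)}. \]
\end{itemize}
\end{thm}

\begin{cor}
\label{cor:median}
Let $\Theta\subseteq\RR^q$ and assume \eqref{eq:ms} for all $\delta>0$, with $d$ the norm distance. Suppose that, for some $b$, $\rho_b(\theta,\theta')\gtrsim\|\theta-\theta'\|^\beta$ in a neighborhood of $\ts$. If $\eta_n$ is a bounded sequence and $(\eta_n,\eps_n)$ is admissible, then the posterior concentrates about its coordinatewise median at rate
\[ \eps_n\,(\ec/\eta_n)^{1/(2\beta)}. \]
For a fixed learning rate, this is of order $\eps_n^{\alpha/(2\beta)}$.
\end{cor}

\begin{proof}
See Appendix~\ref{proof:general} for both results.
\end{proof}

Part (a) contains Theorem~2 of \citet{ms22}. It removes the restrictions to finite dimension and to $\alpha\ge2\beta$, and it allows any admissible data-dependent learning rate. Its proof combines two standard devices, peeling \citep[][Theorem~5.52]{vdv98} and a prior mass ratio \citep[][Theorem~2.4]{ggv00}.

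Part (b) gives the stronger conclusion. The idea is that a posterior with a large spread reacts strongly to each observation and so has a large generalization error, while \eqref{eq:L} caps that error. Links between generalization error and posterior variability appear in \citet{watanabe10} and \citet{aminian21}, and a Gaussian counterpart is standard for disordered systems \citep[e.g.,][]{bc20}. Related results on sets of near-optimizers are given by \citet{cr06} for Donsker classes and by \citet{ota26} for Gaussian processes. Lemma~\ref{lem:var} provides the finite-sample inequality needed here, without assuming that the loss is bounded.

The order $\tau$ cannot be improved for any $\alpha\ge2\beta$. To see this, let $p=\alpha/\beta$, let $T=\pm1$ with equal probabilities, and take $\ell_\theta(t)=|\theta|^p-t\theta$ with the uniform prior on $[-1,1]$. Then \eqref{eq:L} holds and $\rho_2(\theta,\theta')=|\theta-\theta'|$. For large $A$ and all $\eta\ge\ec$, the pair $(\eta,\eps_n)$ is admissible, and $\tau^2=\eps_n^\alpha/\eta\le\eps_n^{2\beta}$. The empirical risk minimizer satisfies $|\hat\theta_n|=(|\bar T_n|/p)^{1/(p-1)}\asymp_P\eps_n^\beta$. On $[\hat\theta_n-\tau,\hat\theta_n+\tau]$ we therefore have $R_n''=O_P(\eps_n^{\alpha-2\beta})$, and hence
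\[ \eta n\{R_n(\theta)-R_n(\hat\theta_n)\}=O_P(\eta n\eps_n^{\alpha-2\beta}\tau^2)=O_P(1). \]
It follows that the posterior density is uniformly $O_P(1/\tau)$, so intervals of length $o(\tau)$ have vanishing mass.

\subsection{Exact rates for 0--1 losses}

In a cube-root problem, $(\alpha,\beta)=(2,\frac12)$, and Corollary~\ref{cor:median} improves $n^{-1/3}$ to $n^{-2/3}$. The example above shows that further progress must use more than the exponents. Suppose now that $\ell_\theta$ takes values in $\{0,1\}$ and that $\Theta\subseteq\RR^q$ contains a neighborhood $U$ of $\ts$. Define the disagreement region
\[ D(\theta,h)=\{t:\ell_u(t)\ne\ell_\theta(t)\text{ for some $u\in\Theta$ with $\|u-\theta\|\le h$}\}. \]
For constants $L\ge1$ and $\alpha>1$, we assume the following.
\begin{itemize}
\item[(Z1)] $P\{D(\theta,h)\}\le Lh$ for all $\theta\in\Theta$ and $h>0$, and $P(\ell_u\ne\ell_\theta)\ge\|u-\theta\|/L$ for $u,\theta\in U$.
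\item[(Z2)] $m(\theta)\ge\|\theta-\ts\|^\alpha/L$ on $\Theta$ and, for $u,\theta\in U$,
\[ |R(u)-R(\theta)|\le L(\|u-\ts\|\vee\|\theta-\ts\|)^{\alpha-1}\|u-\theta\|. \]
\item[(Z3)] The prior has a bounded density $\pi$ that is continuous and positive at $\ts$.
\end{itemize}
These conditions imply \eqref{eq:L} with $\beta=\frac12$, so that
\[ \eps_n=n^{-1/(2\alpha-1)}\quad\text{and}\quad\ec=n^{-(\alpha-1)/(2\alpha-1)}. \]

\begin{thm}
\label{thm:exact}
Assume (Z1)--(Z3). Let $\eta_n$ be a bounded non-random sequence with $n\eta_n\to\infty$, and set
\[ w_n=\min\{(n\eta_n)^{-1/\alpha},\,(n\eta_n^2)^{-1}\},\qquad r_n=\max\{(n\eta_n)^{-1/\alpha},\,\eps_n\}. \]
Let $\Pi_n$, with density $\pi_n$, be the Gibbs posterior with any, possibly data-dependent, learning rate $\hat\eta_n\asymp_P\eta_n$. Let $\hat\theta_n$ be any minimizer of $R_n$. Then:
\begin{itemize}
\item[(a)] $\Pi_n$ concentrates about $\hat\theta_n$ at rate $w_n$.
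\item[(b)] $\sup_\theta\pi_n(\theta)=O_P(w_n^{-q})$. In particular, balls of radius $o(w_n)$ have vanishing posterior mass, however their centers are chosen.
\item[(c)] $\|\vartheta-\ts\|\asymp_Pr_n$.
\end{itemize}
\end{thm}

\begin{proof}
See Appendix~\ref{proof:exact}.
\end{proof}

The two terms in $w_n$ have different sources. Over a distance $h$ from $\ts$, the growth of the risk changes the log-posterior by about $n\eta h^\alpha$. Over the same distance, sampling noise changes it by about $\eta(nh)^{1/2}$. The spread is the smallest $h$ at which either effect reaches order one, and noise gets there first when $\eta>\ec$.

The difficulty is that about $(\eps_n/w_n)^q$ cells of side $w_n$ then compete for the posterior mass. We must show that the winning cell has no distant rival, although that cell is selected by the data. A union bound over cells would cost at least a logarithm. The proof avoids this by a monotonicity argument. The posterior weight of a point $\theta$ increases when we add an observation with $\ell_\theta=0$ and decreases when we add one with $\ell_\theta=1$. A correlation inequality then controls the effect of the selection.

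To check the conditions for \eqref{eq:mcid}, suppose that $\Theta$ and $Z$ are bounded and that $\E ZZ^\top$ is non-singular. Let $\xi=X-\theta^{\star\top}Z$ have a conditional density $p(v\mid z)$ that is bounded above, and bounded away from zero for $|v|\le v_0$. Suppose that $g(v,z)=\E(Y\mid\xi=v,Z=z)$ has the sign of $v$, with $|g(v,z)|\asymp|v|^{\alpha-1}$ for $|v|\le v_0$, uniformly in $z$. Then $D(\theta,h)\subseteq\{|x-\theta^\top z|\le Ch\}$ and, near $\ts$,
\[ P(\ell_u\ne\ell_\theta)\gtrsim\E|(u-\theta)^\top Z|\gtrsim\|u-\theta\|. \]
This gives (Z1). Both bounds in (Z2) follow from the identity
\[ R(u)-R(\theta)=\E\int_{(\theta-\ts)^\top Z}^{(u-\ts)^\top Z}g(v,Z)\,p(v\mid Z)\,dv. \]
The optimal classifier need not be linear. For bounded $\Theta$, (Z2) holds with $\alpha=2$ whenever $R$ has a well-separated minimum near which it is twice continuously differentiable with positive definite Hessian.

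\section{Learning rate selection}
\label{S:rate}

Fix $a\in(0,1)$. We consider two credible regions $C_n$. The first is the smallest closed ball about $\hat\theta_n$ with posterior mass at least $1-a$. The second is the highest density region $\{\pi_n\ge k_n\}$, where $k_n$ is the largest cutoff that gives mass at least $1-a$. The calibration algorithm in \citet[][Sec.~4]{ms22} targets the largest learning rate that attains the nominal coverage. Restricted to a bounded range $(0,\bar\eta]$, this oracle value is
\[ \eta_n^\star=\sup\{\eta\le\bar\eta:\prob(C_n\ni\ts)\ge1-a\text{ at learning rate $\eta$}\},\qquad\sup\emptyset=0. \]

\begin{cor}
\label{cor:cover}
Under the conditions of Theorem~\ref{thm:exact}, for either credible region,
\[ \prob(C_n\ni\ts)\to\begin{cases}0&\text{if $\eta_n/\ec\to\infty$},\\1&\text{if $\eta_n/\ec\to0$}.\end{cases} \]
Consequently, $\eta_n^\star\asymp n^{-(\alpha-1)/(2\alpha-1)}$.
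\end{cor}

\begin{proof}
See Appendix~\ref{proof:cover}.
\end{proof}

For $\alpha=2$, the conclusions are as follows.
\begin{center}
\begin{tabular}{cccc}
\hline
Learning rate & Distance to $\ts$ & Spread & Limiting coverage\\
\hline
constant & $n^{-1/3}$ & $n^{-1}$ & 0\\
$n^{-1/3}\ll\eta\lesssim1$ & $n^{-1/3}$ & $(n\eta^2)^{-1}$ & 0\\
$\eta\asymp n^{-1/3}$ & $n^{-1/3}$ & $n^{-1/3}$ & transition\\
$n^{-1}\ll\eta\ll n^{-1/3}$ & $(n\eta)^{-1/2}$ & $(n\eta)^{-1/2}$ & 1\\
\hline
\end{tabular}
\end{center}
\citet{sm17} found that $\eta\approx1.5\,n^{-1/4}$ calibrated MCID intervals well at the sample sizes they simulated. This scaling cannot persist as $n\to\infty$, since it gives spread $n^{-1/2}$ against an error of order $n^{-1/3}$.

\section{Conclusion}
\label{S:discuss}

Above the critical learning rate, the M-estimation rate describes the location of a Gibbs posterior and overstates its spread. We have bounded the spread for general losses and found its exact order for 0--1 losses.

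Several questions remain. The proof of Theorem~\ref{thm:exact} uses a monotonicity that general real-valued losses do not have, so for those we have only the worst-case rate of Theorem~\ref{thm:general}. The constants in Theorem~\ref{thm:exact} depend on $q$, and growing dimension would need a more careful argument. Finally, Corollary~\ref{cor:cover} gives the order of the oracle learning rate, but it does not show that bootstrap calibration finds that rate.

\appendix
\section{Proofs}

Throughout, $c$ and $C$ denote positive constants, independent of $n$, whose values may change from line to line.

\subsection{Proofs of Theorem~\ref{thm:general} and Corollary~\ref{cor:median}}
\label{proof:general}

Write $W_n(\delta)=\sup_{\theta\in\Theta_\delta}|(\PP_n-P)f_\theta|$. The first lemma provides an event that involves neither the prior nor the learning rate.

\begin{lem}
\label{lem:peel}
For $M\ge1$, with probability at least $1-CM^{\beta-\alpha}$, we have $W_n(\delta)\le\delta^\alpha/8$ for all $\delta\ge M\eps_n$. On this event, $\PP_nf_\theta\ge\frac78m(\theta)$ outside $\Theta_{M\eps_n}$, and $\PP_nf_\theta\ge-(M\eps_n)^\alpha/8$ everywhere.
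\end{lem}

\begin{proof}
Let $\delta_j=2^jM\eps_n$. Since $n^{-1/2}=\eps_n^{\alpha-\beta}$, Markov's inequality and \eqref{eq:L} give
\[ \prob\{W_n(\delta_{j+1})>\delta_j^\alpha/8\}\le8A\,2^\beta(2^jM)^{\beta-\alpha}. \]
Sum over $j\ge0$ and use the monotonicity of $W_n$. The last two claims follow by taking $\delta=m(\theta)^{1/\alpha}\vee M\eps_n$.
\end{proof}

In particular, $R_n$ is almost surely bounded below, so the posterior is well defined. The second lemma bounds the spread by the generalization error.

\begin{lem}
\label{lem:var}
Let $\delta\le1$ satisfy $\Pi(\Theta_\delta)>0$, and let $\nu$ be $\Pi_n^{(\eta)}$ conditioned on $\Theta_\delta$. Then
\[ \E\iint\rho_b^2\,d\nu\,d\nu\le2e^{2\eta b}\,\eta^{-1}\,\E W_{n+1}(\delta). \]
\end{lem}

\begin{proof}
By \eqref{eq:L} with $n=1$, the envelope $\sup_{\Theta_\delta}|f_\theta|$ is integrable. This justifies the interchanges below. Let $T,T'$ be two further independent observations, and put
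\[ g(\theta)=f_\theta(T')-f_\theta(T),\qquad\nu_s(d\theta)\propto e^{-\eta\{(1-s)f_\theta(T)+sf_\theta(T')\}}\,\nu(d\theta),\quad0\le s\le1. \]
Then $\nu_0$ is the conditioned posterior based on the $n+1$ observations $(T_1,\ldots,T_n,T)$. It is symmetric in these observations and independent of $T'$, so
\[ \Gamma:=\E\int(P-\PP_{n+1})f_\theta\,\nu_0(d\theta)=\E\int g\,d\nu_0. \]
Exchanging $T$ and $T'$ shows that also $\Gamma=-\E\int g\,d\nu_1$. Since $\frac{d}{ds}\int g\,d\nu_s=-\eta\var_{\nu_s}(g)$, adding the two expressions gives
\[ 2\Gamma=\eta\,\E\int_0^1\var_{\nu_s}(g)\,ds. \]
The integrand is non-negative, so we may restrict the expectation to $\{T,T'\in\TT_b\}$ for a lower bound. There $d\nu_s/d\nu\ge e^{-2\eta b}$. As a variance is a minimum of mean squared deviations,
\[ \var_{\nu_s}(g)\ge e^{-2\eta b}\var_\nu(g)=\tfrac12e^{-2\eta b}\iint\{g(\theta)-g(\theta')\}^2\,\nu(d\theta)\,\nu(d\theta'). \]
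The pair $(T,T')$ is independent of $\nu$. Integrating it over $\TT_b^2$ yields $2\Gamma\ge\eta e^{-2\eta b}\,\E\iint\rho_b^2\,d\nu\,d\nu$. Finally, $\Gamma\le\E W_{n+1}(\delta)$.
\end{proof}

For part (a), work on the event of Lemma~\ref{lem:peel}. Let $(\eta,r)$ be admissible and put $\lambda=\eta nr^\alpha\ge1/A$. Taking $s$ large in \eqref{eq:P} shows that $\Pi(\Theta_{Ar})>0$. If $M_0^\alpha\ge8A^\alpha$, then $\PP_nf_\theta\le(Mr)^\alpha/4$ on $\Theta_{Ar}$, so
\[ \int e^{-\eta n\PP_nf_\theta}\,\Pi(d\theta)\ge e^{-\lambda M^\alpha/4}\,\Pi(\Theta_{Ar}). \]
Let $s_j=2^jM$. By Lemma~\ref{lem:peel} and \eqref{eq:P}, the posterior mass of $\Theta_{2s_jr}\setminus\Theta_{s_jr}$ is at most
\[ \exp\bigl[\lambda\{-\tfrac78s_j^\alpha+\tfrac14M^\alpha+A(2s_j)^{\alpha/2}\}\bigr]\le e^{-\lambda s_j^\alpha/2}, \]
provided $M_0$ is large. Since $\lambda\ge1/A$, a further increase of $M_0$ makes the sum over $j\ge0$ at most $2e^{-\lambda M^\alpha/2}$.

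For part (b), put $M=x^{2/\alpha}$, so that $Mr\le1$. We may assume $M\ge M_0$, since otherwise the claim holds on enlarging $C$. By (a), each draw falls outside $\Theta_{Mr}$ with probability at most $CM^{\beta-\alpha}+2e^{-M^\alpha/(2A)}\lesssim M^{\beta-\alpha}$. By Lemma~\ref{lem:var} with $\delta=Mr$, \eqref{eq:L}, and Markov's inequality,
\[ \prob\{\rho_b(\vartheta,\vartheta')>x\tau,\ \vartheta,\vartheta'\in\Theta_{Mr}\}\le\frac{2e^{2\eta b}A(Mr)^\beta}{\eta n^{1/2}x^2\tau^2}=2Ae^{2\eta b}M^{\beta-\alpha}. \]
As $M^{\beta-\alpha}=x^{-2(1-\beta/\alpha)}$, Theorem~\ref{thm:general} is proved.

For Corollary~\ref{cor:median}, take $r=\eps_n$, so that $\tau^{1/\beta}=\eps_n(\ec/\eta_n)^{1/(2\beta)}$. Both draws converge to $\ts$ by (a), and so $\|\vartheta-\vartheta'\|=O_P(\tau^{1/\beta})$ by (b). By Fubini's theorem, for any $M_n\to\infty$, the supremum of the posterior masses of balls of radius $M_n\tau^{1/\beta}$ tends to one in probability. A maximum-norm ball with mass above $\frac12$ contains every coordinatewise median, and the claim follows.

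\subsection{Proof of Theorem~\ref{thm:exact}}
\label{proof:exact}

\subsubsection*{Preliminaries}

For $\kappa\le1$, the set $\{u\in\Theta:\|u-\theta\|\le h\}$ is covered by $(C/\kappa)^q$ balls of radius $\kappa h$ with centers in $\Theta$. By (Z1), the functions $\ell_u-\ell_\theta$ from one such ball lie in a bracket of $L_2(P)$-size at most $(L\kappa h)^{1/2}$. The whole class has envelope $1_{D(\theta,h)}$, with norm at most $(Lh)^{1/2}$. Corollary~19.35 of \citet{vdv98} bounds the expected supremum of $|\GG_n|$ by a multiple of the bracketing entropy integral up to the norm of the envelope. Hence
\begin{equation}
\label{eq:max}
\E\sup_{\|u-\theta\|\le h}|\GG_n(\ell_u-\ell_\theta)|\le Ch^{1/2}\quad\text{for all $\theta$, $h$, and $n$}.
\end{equation}
Together with (Z2), this gives \eqref{eq:L} with $\beta=\frac12$. Note that $\eps_n^\alpha=(\eps_n/n)^{1/2}$ and $n\eps_n\to\infty$. We first locate the empirical risk minimizer.

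\begin{lem}
\label{lem:erm}
$\|\hat\theta_n-\ts\|\asymp_P\eps_n$ and $R_n(\ts)-R_n(\hat\theta_n)\asymp_P\eps_n^\alpha$.
\end{lem}

\begin{proof}
The upper bounds follow from Lemma~\ref{lem:peel}. For the lower bounds, fix an integer $k$, a number $\gamma\in(0,1)$, and a unit vector $e$. For $j=1,\ldots,k$, let $g_j$ be the excess loss at $\ts+\gamma^j\eps_ne$, and put
\[ p_j=Pg_j^2,\qquad X_j=(n/p_j)^{1/2}\,\PP_ng_j. \]
For large $n$, (Z1) gives $\gamma^j\eps_n/L\le p_j\le L\gamma^j\eps_n$, and (Z2) gives $0\le\E X_j\le L^{3/2}\gamma^{1/2}$. Since $|g_j|$ is an indicator, $\var(X_j)\to1$ and, for $i<j$,
\[ |\mathrm{Cov}(X_i,X_j)|\le(p_j/p_i)^{1/2}+o(1)\le L\gamma^{1/2}+o(1). \]
The summands of $X_j$ are bounded by $(np_j)^{-1/2}\to0$. By the Lindeberg theorem, every subsequential limit of $(X_1,\ldots,X_k)$ is Gaussian, with mean and covariance within $O(\gamma^{1/2})$ of those of a standard normal vector. Taking $k$ large and then $\gamma$ small therefore makes $\limsup_n\prob(\min_jX_j>-1)$ as small as we wish. On the complementary event,
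\[ R_n(\ts)-R_n(\hat\theta_n)\ge(\gamma^k/L)^{1/2}\eps_n^\alpha. \]
This proves the second lower bound. The first follows from it, because \eqref{eq:max} and $m\ge0$ give, for every $\kappa>0$,
\[ \E\sup_{\|\theta-\ts\|\le\kappa\eps_n}\{R_n(\ts)-R_n(\theta)\}\le C\kappa^{1/2}\eps_n^\alpha.\qedhere \]
\end{proof}

Multiplying $\eta_n$ by a constant changes $w_n$ and $r_n$ by bounded factors. Since $\hat\eta_n\asymp_P\eta_n$, it thus suffices to prove (a) and (b) uniformly over learning rates $\eta'\in[\eta,J\eta]$, where $J$ is any fixed number and $\eta=\eta_n\le1$. Write $w=w_n$ and $r=r_n$, and note that $r\to0$ and $n\eta r^\alpha\ge1$. By (Z2) and (Z3), $\Pi(\Theta_{sr})\le C(sr)^q$ and $\Pi(\Theta_r)\ge cr^q$. So, for a suitable $A$, the pair $(\eta',r)$ is admissible for every $\eta'\ge\eta$. Theorem~\ref{thm:general}(a) gives
\begin{equation}
\label{eq:loc}
\lim_{K\to\infty}\limsup_{n\to\infty}\E\sup_{\eta'\ge\eta}\Pi_n^{(\eta')}(\|\theta-\ts\|>Kr)=0.
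\end{equation}
By passing to subsequences, we may treat $\eta\le\ec$ and $\eta>\ec$ separately.

\subsubsection*{Parts (a) and (b) when $\eta\le\ec$}

Here $w=r=(n\eta)^{-1/\alpha}\ge\eps_n$, so (a) follows from \eqref{eq:loc} and Lemma~\ref{lem:erm}. By (Z2), \eqref{eq:max}, and Lemma~\ref{lem:erm},
\[ \sup_{\|\theta-\ts\|\le r}\{R_n(\theta)-R_n(\hat\theta_n)\}=O_P\{r^\alpha+(r/n)^{1/2}+\eps_n^\alpha\}=O_P(r^\alpha). \]
Since $n\eta'r^\alpha\le J$, the prior integral of $e^{-\eta'n\{R_n(\theta)-R_n(\hat\theta_n)\}}$ is at least $cr^qe^{-O_P(1)}$. This function is at most one and $\pi$ is bounded, which proves (b).

\subsubsection*{Parts (a) and (b) when $\eta>\ec$}

Now $r=\eps_n$ and $w=(n\eta^2)^{-1}\le\eps_n$. Fix $K\ge1$. Constants may depend on $K$, and $n$ is large. Partition $\RR^q$ into half-open cubes of side $w$, and keep those that meet $\{\|\theta-\ts\|\le K\eps_n\}$. Their union $\Omega$ lies in $\{\|\theta-\ts\|\le2K\eps_n\}\subseteq U$. The letter $Q$ ranges over these cubes, and $z_Q$ is the center of $Q$.

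We temporarily replace the sample by a Poisson process $N$ on $\TT$ with intensity $nP$. For a functional $G=G(N)$, write $G^{+t}=G(N+\delta_t)$. We use two facts from \citet[][Theorems~4.1 and~20.4]{lp17}.
\begin{itemize}
\item {\em Mecke's formula.} If $G\ge0$, then $\E\{N(D)G\}=n\int_D\E(G^{+t})\,P(dt)$ for measurable $D$.
\item {\em The Harris--FKG inequality.} Suppose that the square-integrable functionals $G_1,G_2$ are both non-decreasing under the addition of points in a set $D$, and both non-increasing under the addition of points outside $D$. Then $\E(G_1G_2)\ge\E G_1\,\E G_2$.
\end{itemize}
Poisson calculus of this kind is familiar from the study of polymers in random environments \citep[e.g.,][]{cc18}.

Define
\[ H(u)=\int\ell_u\,dN,\qquad H_Q=\min_{u\in Q}H(u),\qquad\mu(Q)=\frac{e^{-\eta H_Q}}{\sum_{Q'}e^{-\eta H_{Q'}}}. \]
Conditioning on $N(\TT)$ and applying \eqref{eq:max} and (Z2), we obtain, for $z\in\Omega$ and $h>0$,
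\begin{equation}
\label{eq:osc}
\E\sup_{u\in\Omega,\,\|u-z\|\le h}|H(u)-H(z)|\le C(nh)^{1/2}+Cn\eps_n^{\alpha-1}\min(h,\eps_n)\le C(nh)^{1/2}.
\end{equation}
The last step uses $\min(h,\eps_n)\le(h\eps_n)^{1/2}$ and $\eps_n^{\alpha-1/2}=n^{-1/2}$.

The next lemma shows that $\mu$ does not favor cubes near which $H$ oscillates unusually strongly. Put
\[ \omega_Q(M)=\eta\sup\{|H(u)-H(z_Q)|:u\in\Omega,\ \|u-z_Q\|\le Mw\}. \]

\begin{lem}
\label{lem:local}
$\E\sum_Q\mu(Q)\,\omega_Q(M)\le CM$ for all $M\ge1$.
\end{lem}

\begin{proof}
Fix $Q$ and let $G=\mu(Q)$, $\Phi=\omega_Q(M)/\eta$, and $D=D(z_Q,Mw)$. Adding a point raises each $H_{Q'}$ by zero or one, so $e^{-\eta}G\le G^{+t}\le e^\eta G$. Also $|\Phi^{+t}-\Phi|\le1_D(t)$.

Let $\E^-$ refer to the Poisson process with intensity $e^{-\eta}nP$. Its law has density proportional to $e^{-\eta N(\TT)}$ relative to the original law. Under the addition of any point, $Ge^{\eta N(\TT)}$ is non-decreasing and $\Phi-N(D)$ is non-increasing. The Harris--FKG inequality under $\E^-$ gives
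\[ \frac{\E[G\{\Phi-N(D)\}]}{\E G}=\frac{\E^-[Ge^{\eta N(\TT)}\{\Phi-N(D)\}]}{\E^-[Ge^{\eta N(\TT)}]}\le\E^-\Phi-e^{-\eta}nP(D). \]
Coupling the two processes by thinning shows that $\E^-\Phi\le\E\Phi+(1-e^{-\eta})nP(D)$. Mecke's formula gives $\E\{GN(D)\}\le e^\eta nP(D)\,\E G$. Since $e^\eta+1-2e^{-\eta}\le4\eta$ for $\eta\le1$, these bounds combine to give
\[ \E(G\Phi)\le\{\E\Phi+4\eta nP(D)\}\,\E G. \]
By \eqref{eq:osc}, (Z1), and $n\eta^2w=1$, it follows that $\E\{\mu(Q)\omega_Q(M)\}\le C(M^{1/2}+M)\,\E\mu(Q)$. Now sum over $Q$.
\end{proof}

The central step is to rule out distant rivals. Define
\[ F_Q=\frac{e^{-\eta H(z_Q)}}{\sum_{Q'}e^{-\eta H_{Q'}}},\qquad p_Q(M)=\mu\{Q':\|z_{Q'}-z_Q\|>Mw\}, \]
and note that
\begin{equation}
\label{eq:F}
e^{-\omega_Q(1)}\mu(Q)\le F_Q\le\mu(Q).
\end{equation}

\begin{lem}
\label{lem:far}
$\E\{F_Q\,p_Q(M)\}\le CM^{-1/2}\,\E F_Q$ for every $Q$ and all $M\ge1$.
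\end{lem}

\begin{proof}
We may assume $M\ge16L^2$. Write $z=z_Q$, $F=F_Q$, and
\[ V(u)=H(u)-H(z)=\int(\ell_u-\ell_z)\,dN. \]
Call a functional {\em monotone} if it is non-decreasing under the addition of points with $\ell_z=0$ and non-increasing under the addition of points with $\ell_z=1$. Since the loss takes values in $\{0,1\}$, every $V(u)$ is monotone. Hence so is
\[ F=\Bigl\{\sum_{Q'}\exp\bigl(-\eta\min_{Q'}V\bigr)\Bigr\}^{-1}. \]

Let $h=2^jMw$ with $j\ge0$. Split the cubes with $h<\|z_{Q'}-z\|\le2h$ into at most $C$ groups, so that the centers within a group are at most $h/(16L^2)$ apart. Let $B$ be the union of the cubes in one group, let $\mu(B)$ be their total weight, and let $v$ be one of their centers. Since $w\le h/(16L^2)$, all of $B$ lies within $h/(8L^2)$ of $v$. Consider the set
\[ \Delta=\{\ell_z=0,\ \ell_v=1\}\setminus D\bigl(v,h/(8L^2)\bigr). \]
On $\Delta$ we have $\ell_u-\ell_z=1$ for every $u\in B$. By (Z1), (Z2), and $\alpha>1$, for large $n$,
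\[ P(\ell_z=0,\ \ell_v=1)=\tfrac12\{P(\ell_z\ne\ell_v)+R(v)-R(z)\}\ge\frac{h}{4L}. \]
Therefore $h/(8L)\le P(\Delta)\le2Lh$. Put
\[ \Lambda=nP(\Delta),\qquad s=(nh)^{1/2},\qquad V_B=\min_{u\in B}V(u). \]
Then $s\ge1$, $\Lambda\asymp s^2$, and $\eta s=(h/w)^{1/2}$.

Adding a point $t\in\Delta$ raises $V$ by one throughout $B$ and lowers it nowhere. So $V_B^{+t}=V_B+1$ and
\[ F^{+t}\ge\frac{F}{1-(1-e^{-\eta})\mu(B)}\ge F\{1+\tfrac12\eta\mu(B)\}. \]
Let $\phi$ equal one on $(-\infty,2s]$, vanish on $[3s,\infty)$, and be linear in between. Then $\phi(x+1)\ge\phi(x)-1/s$ for all $x$, and $\phi(x+1)=1$ for $x\le s$. Mecke's formula gives
\begin{align*}
\E\{N(\Delta)F\phi(V_B)\}&\ge\Lambda\,\E[F\{1+\tfrac12\eta\mu(B)\}\phi(V_B+1)]\\
&\ge\Lambda\,\E\{F\phi(V_B)\}-(\Lambda/s)\,\E F+\tfrac12\eta\Lambda\,\E\{F\mu(B)1(V_B\le s)\}.
\end{align*}
Since $\phi(V_B)>0$ requires $V_B<3s$,
\[ \{N(\Delta)-\Lambda\}\phi(V_B)\le\Psi:=\{3s-\Lambda+N(\Delta)-V_B\}_+. \]
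The points in $\Delta$ cancel from $\Psi$, because
\[ V_B-N(\Delta)=\min_{u\in B}\int_{\TT\setminus\Delta}(\ell_u-\ell_z)\,dN. \]
This functional is monotone, and hence so is $-\Psi$. The Harris--FKG inequality and \eqref{eq:osc} now give
\[ \E(F\Psi)\le\E F\,\E\Psi\le(3s+\Lambda^{1/2}+\E|V_B|)\,\E F\le Cs\,\E F. \]
Substituting into the bound from Mecke's formula, we obtain
\[ \E\{F\mu(B)1(V_B\le s)\}\le\frac{2(Cs+\Lambda/s)}{\eta\Lambda}\,\E F\le C(w/h)^{1/2}\,\E F. \]
On $\{V_B>s\}$, since $F\le1$ and $B$ contains at most $C(h/w)^q$ cubes,
\[ \mu(B)\le C(h/w)^qe^{-\eta s}=C(h/w)^qe^{-(h/w)^{1/2}}\le C(w/h)^{1/2}. \]
Thus $\E\{F\mu(B)\}\le C(2^jM)^{-1/2}\,\E F$. Summing over the groups and over $j$ proves the lemma.
\end{proof}

We now return to the original sample, for which $H=nR_n$ and the other definitions are unchanged. Given the data, draw an auxiliary cube $\hat Q$ from $\mu$. Let $z$ be its center, and put
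\[ \omega(M)=\omega_{\hat Q}(M),\qquad S(M)=\sum_{Q:\|z_Q-z\|>Mw}e^{-\eta\{H_Q-H(z)\}}. \]

\begin{lem}
\label{lem:tight}
For each $M\ge1$, $\omega(M)=O_P(1)$. For each $\kappa>0$,
\[ \lim_{M\to\infty}\limsup_{n\to\infty}\prob\{S(M)>\kappa\}=0. \]
\end{lem}

\begin{proof}
These quantities depend on the data only through differences of $H$ on $\Omega$, and so only through the observations in $D(\ts,2K\eps_n)$. That set has probability $p_0\le2LK\eps_n$. The number of observations in it is binomial for the original sample and Poisson for $N$, with the same mean. These two laws are within $p_0$ in total variation \citep{bh84}. Given their number, the observations have the same law in both models. Since $p_0\to0$, it suffices to treat the Poisson model.

The first claim then follows from Lemma~\ref{lem:local}. Write $p(M)=p_{\hat Q}(M)$. By \eqref{eq:F} and Lemma~\ref{lem:far},
\[ \E\{e^{-\omega(1)}p(M)\}\le\sum_Q\E\{F_Q\,p_Q(M)\}\le CM^{-1/2}. \]
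As $\E\omega(1)\le C$, it follows that $p(M)\to0$ in probability as $M\to\infty$, uniformly in large $n$. Now $S(M)=\Sigma\,p(M)$, where $\Sigma=\sum_Qe^{-\eta\{H_Q-H(z)\}}$. On the event $p(M_1)\le\frac12$,
\[ \Sigma\le2(2M_1+1)^qe^{\omega(M_1+1)}. \]
Choosing $M_1$ large shows that $\Sigma=O_P(1)$, and the second claim follows.
\end{proof}

Consider the event on which $\hat\theta_n\in\Omega$ and $S(M)<1$. By Lemmas~\ref{lem:erm} and~\ref{lem:tight}, its probability is arbitrarily close to one for large $n$, if we take $K$ and then $M$ large. On this event, each cube with $\|z_Q-z\|>Mw$ has $H_Q>H(z)$. Hence $\|\hat\theta_n-z\|\le(M+1)w$.

Let $\eta'\in[\eta,J\eta]$. The prior integral of $e^{-\eta'\{H(u)-H(z)\}}$ over these distant cubes is at most $Cw^qS(M)$, because $\eta'\ge\eta$ and $H>H(z)$ there. Its prior integral over $\hat Q$ is at least $cw^qe^{-J\omega(1)}$. Therefore
\[ \Pi_n^{(\eta')}\{\|\theta-\hat\theta_n\|>2(M+1)w\}\le\Pi_n^{(\eta')}(\Theta\setminus\Omega)+Ce^{J\omega(1)}S(M). \]
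By \eqref{eq:loc}, the first term is small with high probability when $K$ is large. For that $K$, Lemma~\ref{lem:tight} makes the second term small with high probability when $M$ is large. This proves (a).

On the same event, $\eta\{H(z)-H(\hat\theta_n)\}\le\omega(M+1)$. Since $\hat\theta_n$ minimizes $H$ over all of $\Theta$, the posterior density is everywhere at most
\[ Cw^{-q}\exp\{J\omega(M+1)+J\omega(1)\}=O_P(w^{-q}). \]
This proves (b).

\subsubsection*{Part (c)}

The upper bound is \eqref{eq:loc}. For the lower bound, every subsequence has a further subsequence along which $\eta_n/\ec$ is bounded or tends to infinity. In the first case, $w_n\gtrsim r_n$ and (b) applies. In the second case, $r_n=\eps_n$ eventually and $w_n=\eps_n(\ec/\eta_n)^2=o(\eps_n)$, so the claim follows from (a) and Lemma~\ref{lem:erm}.

\subsection{Proof of Corollary~\ref{cor:cover}}
\label{proof:cover}

By Theorem~\ref{thm:exact}(a)--(b), the radius of the credible ball is $\asymp_Pw_n$. By Lemma~\ref{lem:erm}, its center is at distance $\asymp_P\eps_n$ from $\ts$. The ratio $w_n/\eps_n$ tends to zero if $\eta_n/\ec\to\infty$, and to infinity if $\eta_n/\ec\to0$. This proves both limits for balls.

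Next consider the highest density region, and suppose that $\eta_n/\ec\to\infty$. By Lemma~\ref{lem:erm}, $n\hat\eta_n\{R_n(\ts)-R_n(\hat\theta_n)\}\to\infty$ in probability. With (Z3) and Theorem~\ref{thm:exact}(b), this gives $\pi_n(\ts)=o_P(w_n^{-q})$. For every $M$,
\[ \Pi_n\{\pi_n\le\pi_n(\ts)\}\le\Pi_n(\|\theta-\hat\theta_n\|>Mw_n)+(2Mw_n)^q\pi_n(\ts), \]
so the left side vanishes in probability. But if $\ts\in C_n$, the maximality of $k_n$ forces the left side to be at least $a$. Hence the coverage tends to zero.

Suppose instead that $\eta_n/\ec\to0$, so that $r_n/\eps_n\to\infty$ and eventually $n\eta_nr_n^\alpha=1$. Fix $\kappa\in(0,1)$ and consider the annulus $\kappa r_n\le\|\theta-\ts\|\le r_n/\kappa$. By Lemma~\ref{lem:peel} and (Z2), with probability tending to one,
\[ n\hat\eta_n\{R_n(\theta)-R_n(\ts)\}\ge\frac{7\kappa^\alpha}{8L}\,\frac{\hat\eta_n}{\eta_n}\quad\text{throughout the annulus}. \]
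Also $\pi(\theta)/\pi(\ts)\to1$ uniformly there. So $\pi_n<\pi_n(\ts)$ on the annulus with probability tending to one. By Theorem~\ref{thm:exact}(c), the expected posterior mass of the annulus is close to one when $\kappa$ is small and $n$ is large. Thus $\Pi_n\{\pi_n\ge\pi_n(\ts)\}\to0$ in probability. This implies $k_n<\pi_n(\ts)$ with probability tending to one, so the coverage tends to one.

Finally, suppose that $\eta_n^\star/\ec\to\infty$ along a subsequence. Then there are learning rates in $[\eta_n^\star/2,\bar\eta]$ with coverage at least $1-a$, contradicting the first limit. If instead $\eta_n^\star/\ec\to0$ along a subsequence, choose $\eta_n>\eta_n^\star$ with $n^{-1}\ll\eta_n\ll\ec$. Its coverage tends to one, contradicting the definition of $\eta_n^\star$. Hence $\eta_n^\star\asymp\ec$.

\end{document}
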